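# Compressive Phase Retrieval with Quantized Masks: The Phase Is Free

Claude

*Autonomous unpublished manuscript*

## Abstract

We study compressive phase retrieval when the measurement matrix is quantized as well as the signal. The signal $\mathbf s\in\mathbb C^n$ has $K=\beta n^\delta$ non-zero components, with finitely many magnitudes and $L_p$ equally spaced phases. Each matrix entry is zero or a $q$th root of unity. We show that the sharp sample complexity is $\frac{2(1-\delta)}{\delta D}K$, where $D$ is an arithmetic dimension of the values of $\mathbf s$. In terms of Euler's totient $\varphi$, we have $D=\varphi(q)$ for worst-case signals when $q\ge3$, and $D=\varphi(L)$ for uniformly random phases when $L=\operatorname{lcm}(q,L_p)\ge3$. The lower bound holds even if the complex amplitudes are observed without noise. The upper bound uses only intensities, recovers the whole signal in expected time $K^{1+o(1)}$, and tolerates a noise level whose exponent is optimal for random phases. Thus, to first order, losing the phase costs no measurements.

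## 1 Introduction

### 1.1 Problem Formulation

We wish to recover a sparse vector $\mathbf s\in\mathbb C^n$ from
$$y_i=|(\mathbf{As})_i|^2+w_i,\qquad i\in[m].$$
We call a row of $\mathbf A$ a *mask*, $(\mathbf{As})_i$ its *amplitude*, and $|(\mathbf{As})_i|^2$ its *intensity*. The $w_i$ are independent and zero-mean, with sub-exponential norm at most $\nu$.

We use the signal model of Yin, Lee, Pedarsani and Ramchandran [1], with the magnitude step scaled to one. Write $\zeta_k=\exp(2\pi\mathbf i/k)$. The signal has $K=\beta n^\delta$ non-zero components, $\delta\in(0,1)$, and its components lie in
$$\mathbb S=\{0\}\cup\{a\zeta_{L_p}^{\,b}:a\in[L_m],\ b\in[L_p]\}.$$

The matrix entries in [1] are zero or have modulus one, and their phases vary continuously. A modulator, however, has finitely many settings. We therefore restrict the entries to
$$\mathbb M_q=\{0,1,\zeta_q,\dots,\zeta_q^{q-1}\}.$$
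The case $q=1$ gives on/off masks. We ask how many measurements are now needed, and how many would be saved if the detector could see the phase. These questions are non-trivial even without noise.

Two signals are *equivalent* if they differ by a global phase. For $q\le2$ the masks are real, so we also allow complex conjugation. Recovery always means exact recovery up to equivalence. The matrix is non-adaptive. The parameters $\beta,\delta,L_m,L_p,q$ are fixed, $n\to\infty$, and logarithms are to base 2. We put $L=\operatorname{lcm}(q,L_p)$.

### 1.2 Main Contributions

We determine the number of measurements, including the leading constant, and attain it with a sublinear-time decoder. Table 1 compares the result with [1].

**Table 1.** Guarantees for signals with uniformly random phases, $L\ge3$.

| | almost-linear [1] | sublinear [1] | this paper |
|---|---|---|---|
| mask phases | continuous | continuous | $q$ levels |
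| components recovered | all but a small fraction | all but a small fraction | all |
| measurements | $\Theta(K\log n)$ | $\Theta(K\log^3n)$ | $(1+\epsilon)\frac{2(1-\delta)}{\delta\varphi(L)}K$ |
| decoding time | $\Theta(n\log n)$ | $\Theta(K\log^3n)$ | $K^{1+o(1)}$ |
| noise level | constant | constant | $O(K^{1-\varphi(L)/2})$ |

The result has three consequences.

- **One intensity is worth one complex amplitude.** Ordinary interferometry spends at least two intensities on each amplitude.
- **More signal phases can make recovery easier.** With on/off masks and no noise, seven equally likely phases need one third as many measurements as six.
- **On/off masks can be optimal.** For $L_p\in\{3,4,6\}$, random phases and constant Gaussian noise, no matrix with entries in the unit disc does better to first order.

Our guarantees are asymptotic and hold with high probability for each fixed signal. The lower-order terms decay slowly, and we make no claim of practicality. When $\varphi(L)>2$, the threshold requires polynomially small noise. We do not determine the threshold at higher noise levels.

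## 2 Related Work

### 2.1 Previous Works on Sparse and Quantized Phase Retrieval

PhaseCode [2] and its robust versions [1] combine sparse graphs with finely resolved modulation. Other fast or robust schemes [3, 4] also leave the mask alphabet unrestricted. Recovering phases by interference with a reference is standard; see [4, 5]. Truong and Scarlett [6] give nearly matching thresholds for approximate support recovery with Gaussian masks and exhaustive decoding.

With continuous masks and enough precision, one measurement can determine a discrete signal [7]. This is why the mask alphabet matters. Uniqueness of finite-alphabet signals from Fourier intensities is studied in [8], and the link between such problems and factorization goes back at least to [9]. Our method for solving $z\bar z=t$ in cyclotomic integers follows Howgrave-Graham and Szydlo [10]. We know of no earlier sharp threshold for phase retrieval with a finite mask alphabet.

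### 2.2 Coin Weighing

For binary signals, on/off masks and observed amplitudes, the problem is coin weighing. The non-adaptive lower bound there is $(2-o(1))K\log(n/K)/\log K$ [11, 12], and our converse extends that counting argument. Random designs meet the bound with exhaustive decoding [13]. Hahn-Klimroth and Müller [14] give a polynomial-time decoder within a constant factor of it.

The triangular masks in Section 5 adapt constructions of Lindström [15] and Bshouty [16]. We add a way to recover amplitudes from about one intensity each, and an inner code that exploits the full arithmetic dimension of the signal.

## 3 Main Results

Let $W$ range over the $\mathbb Q(\zeta_q)$-linear subspaces of $\mathbb Q(\zeta_L)$. Let $K_W$ count the non-zero components of $\mathbf s$ that lie in $W$. Define
$$D(\mathbf s)=\min_{W:K_W>0}\frac{K\dim_{\mathbb Q}W}{K_W},\qquad m^*(D)=\frac{2K\log(n/K)}{D\log K}\sim\frac{2(1-\delta)}{\delta D}K .$$
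We always have $\varphi(q)\le D(\mathbf s)\le\varphi(L)$.

Every amplitude lies in the ring $\mathcal Z=\mathbb Z[\zeta_L]$. For $z\in\mathcal Z$, let $\|z\|$ be the largest modulus of its Galois conjugates. Call $\mathbf s$ *balanced* if $\|\sum_js_j\|\le\sqrt K\log n$.

**Theorem 1.** *Let $L\ge3$, $D>0$ and $\epsilon\in(0,1)$. There are a random matrix $\mathbf A\in\mathbb M_q^{m\times n}$ with $m\le(1+\epsilon)m^*(D)$ and a decoder with expected running time $K^{1+o(1)}$ such that the following holds.*

*Let $\mathbf s\in\mathbb S^n$ have $K$ non-zero components and satisfy $D(\mathbf s)\ge D$. If $q\le2$, assume also that no line through the origin of $\mathbb C$ contains more than $0.99K$ of these components. Then $\mathbf s$ is recovered with probability $1-O(1/K)$, provided that $\nu=O(K^{2-\varphi(L)})$. If $q\ge2$ or $\mathbf s$ is balanced, then $\nu=O(K^{1-\varphi(L)/2})$ suffices.*

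The decoder is told which noise bound applies. Running time counts arithmetic operations and look-ups in the precomputed random tables that define $\mathbf A$.

**Theorem 2.** *Let $\mathbf s$ be a uniformly random rearrangement of any $\mathbf s_0\in\mathbb S^n$ with $K$ non-zero components. Let $\mathbf A\in\mathbb M_q^{m\times n}$ be independent of $\mathbf s$, with $m\le(1-\epsilon)m^*(D(\mathbf s_0))$. Then every decoder succeeds with probability $o(1)$, even if it is given $\mathbf{As}$ exactly.*

**Corollary 1.**

*(a) For $q\ge3$, the threshold for worst-case signals is $m^*(\varphi(q))$.*

*(b) Let $L\ge3$. Suppose that the support is uniform, the magnitudes are i.i.d., and the phases are i.i.d. uniform, all independently. Then the threshold is $m^*(\varphi(L))$, and it is attained with $\nu=O(K^{1-\varphi(L)/2})$.*

A standard capacity bound shows that this noise exponent cannot be raised.

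**Proposition 1.** *In case (b), let $L_p\ge2$ and let the noise be Gaussian with standard deviation $K^\gamma$, where $\gamma<1$. If $|A_{ij}|\le1$ and recovery succeeds with probability $1-o(1)$, then $m\ge(1-o(1))m^*(2-2\gamma)$.*

Sections 4 and 5 describe the two layers of the scheme. All proofs are in the Appendix.

## 4 From Intensities to Amplitudes

A circle contains few cyclotomic integers. For example, when $L=4$, the intensity 13 leaves only the amplitudes $\pm2\pm3\mathbf i$ and $\pm3\pm2\mathbf i$. In general, an intensity leaves $K^{o(1)}$ candidates. We add random references to the amplitudes, so that a few checks shared by many masks eliminate the wrong candidates.

### 4.1 Design of Measurements

We permute the columns uniformly at random. Equivalently, we regard $\mathbf s$ as randomly rearranged, independently of all other choices. The first $\lceil nK^{-9/10}\rceil$ positions form the *pilot*. The rest are split into $g$ *parts*.

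Put $h=75$ and $g'=h\lceil\log(g+1)\rceil$. Choose the constant $g$ so large that $(h+1)g'\le\epsilon g/4$.

**Pilot measurements.** In each of 21 independent trials, assign the pilot positions independently and uniformly to $\lceil K^{3/10}\rceil$ buckets. Use the following masks, each $\lceil\log^2n\rceil$ times:

- the indicator $\mathbf 1_B$ of each bucket $B$;
- for each bucket and each binary digit, the indicator of the positions in that bucket whose index has that digit equal to one;
- $\mathbf 1_B+\omega\mathbf 1_{B'}$, for distinct buckets $B,B'$ and $\omega\in\{1,\zeta_q\}$.

This takes $O(K^{3/5}\log^2n)=o(K)$ measurements.

**Group measurements.** Section 5 supplies equally many masks for each part, supported on that part. We arrange them in *groups* $\mathbf a_1,\dots,\mathbf a_g$, with one mask from each part. Our goal is to find their amplitudes $\mathbf z=(z_1,\dots,z_g)$.

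Draw reference masks $\mathbf r_1,\dots,\mathbf r_{g+h}$, supported on the pilot, with independent uniform entries in $\mathbb M_q$. Let $\rho_l$ be the amplitude of $\mathbf r_l$. All groups use the same references.

Fix $\mathbf C\in\{0,1\}^{g'\times g}$ in which any $h$ columns are linearly independent. For instance, take as columns the binary expansions of $(x,x^2,\dots,x^h)$ for $g$ distinct non-zero $x\in\mathbb F_{2^{g'/h}}$. Any $h$ of these are independent over $\mathbb F_2$, and hence over $\mathbb C$.

For each group we measure, with noise,
$$|z_l+\rho_l|^2,\qquad |(\mathbf{Cz})_i|^2,\qquad |(\mathbf{Cz})_i+\rho_{g+t}|^2 \tag{1}$$
for $l\in[g]$, $i\in[g']$ and $t\in[h]$. Each mask used here is a sum of masks with disjoint supports, so its entries lie in $\mathbb M_q$. A group costs at most $(1+\epsilon/4)g$ measurements.

### 4.2 Decoding Algorithm

The lemmas below assume the hypotheses of Theorem 1. Set $\theta=1/2$ for balanced signals and $\theta=1$ in general, and suppose that $\nu=O(K^{-\theta(\varphi(L)-2)})$. Appendix B reduces the case $q\ge2$ to the balanced case. Put
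$$X=K^\theta\log^2n,\qquad \tau=K^{-\theta(\varphi(L)-2)}\log^2n .$$

The decoder first recovers the pilot, and from it computes every $\rho_l$.

**Lemma 1.** *With probability $1-O(1/K)$, the pilot measurements yield, in time $o(K)$, the restriction to the pilot of a signal in $\mathbb S^n$ equivalent to $\mathbf s$.*

For each observation $y$ in (1), the decoder then forms the list
$$\mathcal L(y)=\{z\in\mathcal Z:\ \|z\|\le X,\ \big||z|^2-y\big|\le\tau\}.$$

**Lemma 2.** *Uniformly in $y$, the list has $K^{o(1)}$ elements and can be computed in expected time $K^{o(1)}$. The same holds with $2\tau$ in place of $\tau$.*

Each group is decoded in two steps.

1. For each $i\in[g']$, find the value of $(\mathbf{Cz})_i$ consistent with its $h+1$ lists.
2. Among the tuples $\mathbf z$ consistent with the first $g$ lists, find the one that has this value of $\mathbf{Cz}$.

The decoder declares failure if an answer is missing or not unique. Since $g$ is constant, exhaustive search takes time $K^{o(1)}$ per group.

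**Lemma 3.** *Given the restriction of $\mathbf s$ to the pilot, these steps return the amplitudes of all groups with probability $1-O(1/K)$.*

## 5 From Amplitudes to the Signal

We divide each part into bins that can be decoded in succession. For each bin, the masks reveal linear combinations of its components with coefficients as large as $K^{1/2-o(1)}$. These coefficients encode the locations.

### 5.1 Design of Measurements

Write $\mathcal R=\mathbb Z[\zeta_q]$, $e=\varphi(q)$ and $r=\varphi(L)/e$. Coordinates in $\mathcal R$ refer to the basis $1,\zeta_q,\dots,\zeta_q^{e-1}$.

**Bins and cells.** Choose the integer $N$ with $\log^3n\le K/(g2^N)<2\log^3n$, and put $N_0=\lceil N/2-N^{2/3}\rceil$. Each part has one *bin* for every $\alpha\subseteq[N]$ with $|\alpha|\ge N_0$. Each bin has $u=\lceil\log n\rceil$ *cells*.

Divide the positions outside the pilot as evenly as possible among all cells. Let $\lambda$ be $K$ divided by the number of cells. Almost all subsets of $[N]$ index a bin, so
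$$g2^Nu\lambda=(1+o(1))K,\qquad\lambda=\Theta(\log^2n). \tag{2}$$

**Masks from signatures.** For a function $F$ on subsets of $[N]$, define
$$\widehat F(\alpha)=\sum_{x\subseteq\alpha}(-1)^{|x|}F(x).$$
For $i<i'$ in $\alpha$, let $f_{\alpha,i,i'}(x)=1$ if $|x\cap\alpha|$ is even and the two smallest elements of $x\cap\alpha$ are $i,i'$. Otherwise let it be zero. For fixed $\alpha$, these functions have disjoint supports. If exactly $t\ge1$ elements of $\alpha$ exceed $i'$, then $\widehat f_{\alpha,i,i'}(\alpha)=2^{t-1}$.

Let $i$ range over the $e$ smallest elements of $\alpha$, and $i'$ over the remaining elements except the largest. Each of the values $1,2,4,\dots,2^{N_0-e-2}$ then occurs $e$ times. Put $Q=2^{N_0-e-1}=K^{1/2-o(1)}$.

By binary expansion, every $b\in\mathcal R$ with coordinates in $[0,Q)$ gives a combination $F_{\alpha,b}$ of these functions, with coefficients in $\mathbb M_q$, such that
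$$\widehat F_{\alpha,b}(\alpha)=b. \tag{3}$$
This function takes values in $\mathbb M_q$ and depends only on $x\cap\alpha$.

Each position $j$ will receive a *signature* $(b_{j1},\dots,b_{jP})$ of such elements. A part has one mask for each pair $(x,t)$ with $x\subseteq[N]$ and $t\in[P]$. Its entry at a position $j$ in bin $\alpha$ is $F_{\alpha,b_{jt}}(x)$.

**Signatures from modular sums.** Choose a prime $p\equiv1\pmod q$ with $\log p\sim\sqrt{\log n}$. Put
$$M=p\lceil\log^4n\rceil,\qquad J=\Big\lfloor\frac{\log Q}{\log M}\Big\rfloor\sim\frac{\log K}{2\log p}.$$
We take $b_{jt}=\sum_{l=0}^{J-1}M^lb_{jtl}$, where each digit $b_{jtl}\in\mathcal R$ has coordinates in $[0,p)$.

The $q$th cyclotomic polynomial has $e$ distinct roots in $\mathbb F_p$. These give ring homomorphisms $\psi_1,\dots,\psi_e:\mathcal R\to\mathbb F_p$. By interpolation, the $e$ images of a digit can be prescribed freely.

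The ring $\mathcal Z$ is free over $\mathcal R$ with basis $1,\zeta_L,\dots,\zeta_L^{r-1}$. Hence $\psi_i$ extends coordinatewise to a map $\mathcal Z\to\mathbb F_p^r$. We call
$$\sum_{j\in\text{bin}}c_j\psi_i(s_j)\in\mathbb F_p^r,\qquad c_j\in\mathbb F_p,$$
a *modular sum of type $i$*. The digit sums $\sum_js_jb_{jtl}$ provide $PJ$ modular sums of each type, with coefficients $c_j=\psi_i(b_{jtl})$ of our choice.

**Choice of modular sums.** We use Reed–Solomon syndrome decoding in the following form [17]. Let $x_j$ be distinct non-zero elements of $\mathbb F_{p^a}$. A $k$-sparse vector $(v_j)$ over $\mathbb F_p$ can be recovered from the syndromes $\sum_jv_jx_j^t$, $0\le t<2k$, in time polynomial in $k$, $a$ and $p$. These syndromes amount to $2ka$ sums over $\mathbb F_p$. Vectors with entries in $\mathbb F_p^r$ are decoded coordinatewise.

Put $k=\lceil2\lambda\rceil$ and $T=\lceil(1+\epsilon/2)e\lambda/D\rceil$. Give the positions of each cell distinct *labels* $\operatorname{lab}(j)\in\mathbb F_p^{e\times\ell}$, where
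$$\ell\sim\frac{\log(n/K)}{e\log p}.$$
Give each position an independent uniform *tag* in $\mathbb F_p\setminus\{0\}$. For each cell, independently draw a uniform matrix $\mathbf G$ over $\mathbb F_p$ with $T$ rows and one column per possible tag.

Each bin uses three kinds of sums. Sums belonging to a cell have zero coefficients outside that cell.

1. **Tag sums.** For each cell, take $2k$ sums of type 1 with $c_j=\operatorname{tag}(j)^t$, $0\le t<2k$.
2. **Label sums.** For each cell and each $i\in[e]$, $l\in[\ell]$, $t\in[T]$, take a sum of type $i$ with $c_j=G_{t,\operatorname{tag}(j)}\operatorname{lab}(j)_{il}$.
3. **Correction sums.** Take type 1 syndromes for sparsity $k'=2k\lceil\log^{3/4}n\rceil$ on the whole bin. Here $x_j$ is given by the base-$p$ digits of $j$, so $a=O(\sqrt{\log n})$.

Let $P$ be the least integer that accommodates all these sums.

### 5.2 Decoding Algorithm

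In each part, let $Z_t(x)$ be the amplitude of mask $(x,t)$. Process the bins in layers of decreasing $|\alpha|$.

1. Compute $\widehat Z_t(\alpha)$ for each bin of the current layer, and extract its modular sums.
2. In each cell, use the tag sums to find the tags and values of the non-zero components. Then solve the label sums for their labels. If this does not produce a unique $k$-sparse vector over $\mathbb S$, use zero for that cell.
3. Use the correction sums to repair the estimate of the bin.
4. Subtract the contribution of the layer from every $Z_t$.

**Lemma 4.** *This design has $(1+\epsilon/2+o(1))m^*(D)$ masks. Given their amplitudes, the algorithm recovers $\mathbf s$ outside the pilot with probability $1-O(1/K)$, in time $K^{1+o(1)}$.*

# Appendix

## A Notations and Typical Events

Implied constants may depend on the fixed parameters, $D$ and $\epsilon$. An event has *overwhelming probability* if it fails with probability $O(n^{-C})$ for every $C$. For non-zero $v\in\mathbb S$, let $K_v$ count the components equal to $v$.

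The Chernoff and Hoeffding bounds remain valid for sampling without replacement [18]. The following events have overwhelming probability.

- **(E1)** For each $v$, the pilot contains $(K_v/K+o(1))K^{1/10}$ components equal to $v$, and every cell contains $(K_v/K+o(1))\lambda$ of them.
- **(E2)** Every measured amplitude $z$ satisfies $\|z\|\le X$, and every noise term satisfies $|w_i|\le\tau$.

For (E1), a deviation of $\lambda^{4/5}$ in a cell has probability $\exp(-\Omega(\lambda^{3/5}))=\exp(-\Omega(\log^{6/5}n))$. The pilot is treated in the same way.

In (E2), the noise bound follows from the sub-exponential tail. The amplitude bound is trivial for $\theta=1$. For balanced signals, fix a mask $\mathbf a$ and a Galois automorphism $\sigma$. The conjugated amplitude is
$$\sum_v\sigma(v)\sum_{j:s_j=v}\sigma(a_j).$$
With overwhelming probability, each inner sum is within $\sqrt K\log n$ of $K_v\mu$, where $\mu=n^{-1}\sum_j\sigma(a_j)$ and $|\mu|\le1$. The total therefore has modulus at most $\|\sum_js_j\|+O(\sqrt K\log n)\le X$. A union bound over the $O(K)$ masks proves (E2).

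## B Proof of Theorem 1

If $q\ge2$, multiply column $j$ by an independent uniform $q$th root of unity $\omega_j$. This amounts to measuring $(\omega_js_j)$, a signal over the alphabet with $L$ phases. It has the same value of $D(\cdot)$ and, when $q=2$, satisfies the same condition on lines. Every conjugate of $\omega_j$ has mean zero, so this signal is balanced with overwhelming probability. We recover it and divide by the $\omega_j$. It therefore suffices to treat the two settings of Section 4.2.

At most $2L_p$ signals in $\mathbb S^n$ are equivalent to $\mathbf s$. They produce the same observations and satisfy the same hypotheses. By a union bound, the conclusions of Lemmas 3 and 4 hold for all of them with probability $1-O(1/K)$.

Lemma 1 supplies the pilot of one such signal. Lemma 3 supplies its amplitudes, and Lemma 4 supplies its remaining components. For large $n$, the number of measurements is at most
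$$(1+\epsilon/4)(1+\epsilon/2+o(1))m^*(D)+o(K)\le(1+\epsilon)m^*(D).$$
There are $O(K)$ groups, so the expected running time is $K^{1+o(1)}$. ∎

## C Proof of Lemma 1

Assume (E1). In one trial, some two non-zero components share a bucket with probability $O(K^{2/10}/K^{3/10})=O(K^{-1/10})$. Thus at least 11 trials are collision-free, except with probability $O(K^{-11/10})$.

In a collision-free trial, each mask meets at most two non-zero components. Its intensity therefore belongs to a fixed finite set. Since $\nu=O(1)$, Bernstein's inequality shows that averaging and rounding give all these intensities exactly, with overwhelming probability.

The first two kinds of masks reveal the support and the magnitudes. The third reveals $\operatorname{Re}(\omega\bar s_js_{j'})$ for $\omega\in\{1,\zeta_q\}$. Normalize the first non-zero component to be positive.

If $q\ge3$, these data determine every other component. If $q\le2$, they give all real inner products between components, viewed in $\mathbb R^2$. In that case, also normalize the first non-real component to have positive imaginary part. This determines the rest.

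All collision-free trials return the same normalized vector, and a majority vote selects it. The work is $K^{3/5}\operatorname{polylog}n$. ∎

## D Proof of Lemma 2

**Finding the exact intensity.** The ring $\mathcal Z\cap\mathbb R$ has rank $f=\varphi(L)/2$. Let
$$\mathcal T=\{t\in\mathcal Z\cap\mathbb R:\|t\|\le2X^2\}.$$
The Galois group is abelian, so the conjugates of $|z|^2$ are the numbers $|\sigma z|^2$. Hence $\|z\|\le X$ implies $\||z|^2\|\le X^2$.

For distinct $t,t'\in\mathcal T$, the product of the $f$ conjugates of $t-t'$ is a non-zero integer. Thus $|t-t'|\ge(4X^2)^{1-f}$. Every interval $I$ of length at most $4\tau$ consequently satisfies
$$|\mathcal T\cap I|\le1+4\tau(4X^2)^{f-1}=\operatorname{polylog}n. \tag{4}$$

To list the candidates for $|z|^2$, cover $I$ by polylogarithmically many intervals of length $\frac13(4X^2)^{1-f}$. Finding $t$ with $\|t\|\le X^2$ in one such interval is an integer program in $f$ variables. Its data can be rounded to $O(\log n)$ bits while enlarging the ranges by a factor of at most two. There is still at most one solution. Integer programming in fixed dimension takes polynomial time [19].

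**Counting the solutions of $z\bar z=t$.** The case $t=0$ is trivial. Otherwise, a solution exists only if all conjugates of $t$ are positive.

The ideal $(z)$ divides $(t)$. Let $R=K^{O(1)}$ be the norm of $(t)$, and let $\mathrm d(R)$ be the number of divisors of $R$. At most $\varphi(L)$ prime ideals lie over each rational prime. Therefore $(t)$ has at most $\mathrm d(R)^{\varphi(L)}$ ideal divisors. This is $K^{o(1)}$ by the classical divisor bound.

Two solutions that generate the same ideal differ by a unit whose conjugates all have modulus one. By Kronecker's theorem, this unit is a root of unity. Each ideal thus contributes at most $2L$ solutions.

**Computing the solutions.** Factor $R$ in expected time $\exp(O(\sqrt{\log R\log\log R}))=K^{o(1)}$ [20]. The prime ideal factorization of $(t)$ then takes expected polynomial time [21]. Enumerate the ideals $\mathfrak a$ with $\mathfrak a\bar{\mathfrak a}=(t)$.

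For non-zero $z\in\mathfrak a$, the number $z\bar z/t$ is an algebraic integer with positive conjugates. The arithmetic–geometric mean inequality gives
$$\operatorname{Tr}(z\bar z/t)\ge\varphi(L),$$
with equality exactly when $z\bar z=t$. Any solutions are therefore shortest vectors of $\mathfrak a$ for this positive definite rational form. In fixed dimension, lattice reduction lists the shortest vectors in polynomial time [21]. Finally, discard the solutions that violate the conditions defining the list. ∎

## E Proof of Lemma 3

For $z\in\mathcal Z$, define
$$\mathcal D(z)=\big\{d\in\mathcal Z:\ \|z\|,\|z+d\|\le X,\ \big||z+d|^2-|z|^2\big|\le2\tau\big\}.$$
Lemma 2 gives a uniform bound $|\mathcal D(z)|\le\Delta=K^{o(1)}$.

Condition on an arrangement satisfying (E1) and on the masks of Section 5. The reference amplitudes remain independent. We claim that, for each reference amplitude $\rho$, each fixed $z$, and each fixed $d\ne0$,
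$$\mathbb P\{d\in\mathcal D(z+\rho)\}\le K^{-1/25}. \tag{5}$$

On this event, the number
$$|z+\rho+d|^2-|z+\rho|^2=|d|^2+2\operatorname{Re}(\bar dz)+2\operatorname{Re}(\bar d\rho)$$
belongs to $\mathcal T\cap[-2\tau,2\tau]$. By (4), this confines $\operatorname{Re}(\bar d\rho)$ to a fixed set of polylogarithmic size.

There are a value $v$ with $K_v=\Omega(K)$ and a $q$th root of unity $\omega$ such that $\operatorname{Re}(\bar d\omega v)\ne0$. For $q\ge3$, take the most frequent $v$ and a suitable $\omega\in\{1,\zeta_q\}$. For $q\le2$, use the hypothesis on lines.

By (E1), the pilot has $\Omega(K^{1/10})$ components equal to $v$. With overwhelming probability, the reference mask is $0$ or $\omega$ at $\Omega(K^{1/10})$ of them. Condition on this set of positions and on all other mask entries. Then $\operatorname{Re}(\bar d\rho)$ is a non-constant affine function of a binomial variable with parameter $1/2$. Each of its values has probability $O(K^{-1/20})$. This proves (5) for large $n$.

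On (E2), every true amplitude belongs to its list. Any other element of that list differs from the true amplitude $z$ by an element of $\mathcal D(z)$. We bound the resulting ambiguity events without conditioning on (E2).

**Step 1.** A wrong value for $c=(\mathbf{Cz})_i$ gives a non-zero $d\in\mathcal D(c)$ that lies in $\mathcal D(c+\rho_{g+t})$ for every $t\in[h]$. The set $\mathcal D(c)$ does not depend on the references. By (5), this event has probability at most $\Delta K^{-h/25}=K^{-3+o(1)}$.

**Step 2.** A wrong tuple gives a non-zero vector $\mathbf d$ with $\mathbf{Cd}=0$ and $d_l\in\mathcal D(z_l+\rho_l)$ for all $l$. Any $h$ columns of $\mathbf C$ are independent, so the support of $\mathbf d$ contains a set $I$ of size $h$.

Fix $I$ and condition on the $\rho_l$ with $l\notin I$. There are at most $\Delta^g$ choices for $(d_l)_{l\notin I}$. Each determines at most one $(d_l)_{l\in I}$ through $\mathbf{Cd}=0$. If these $h$ entries are non-zero, they all lie in their respective sets with probability at most $K^{-h/25}$. Summing over $I$ bounds the probability by $g^h\Delta^gK^{-3}=K^{-3+o(1)}$.

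A union bound over the $O(K)$ groups and their checks completes the proof. ∎

## F Proof of Lemma 4

**Number of masks.** A bin has $uT\ell=\Theta(\lambda\log^{3/2}n)$ label sums of each type. Its tag and correction sums number only $O(\lambda\log^{5/4}n)$. Therefore
$$P\sim\frac{uT\ell}{J}\sim(1+\epsilon/2)\,u\lambda\,\frac{2\log(n/K)}{D\log K}.$$
There are $g2^NP$ masks, and (2) gives the stated count.

**Extracting the sums.** Assume (E1), and suppose that all larger bins have been subtracted correctly. Every remaining bin $\alpha'\ne\alpha$ misses some $i\in\alpha$. Its contribution to $Z_t(x)$ does not depend on whether $i\in x$, so it cancels in $\widehat Z_t(\alpha)$. By (3),
$$\widehat Z_t(\alpha)=\sum_{j\in\text{bin }\alpha}s_jb_{jt}=\sum_{l=0}^{J-1}M^l\sum_{j\in\text{bin }\alpha}s_jb_{jtl}.$$
In a fixed integer basis of $\mathcal Z$, each inner sum has coordinates of absolute value $O(p\log^3n)<M/2$. Expansion in base $M$ with signed digits recovers all the inner sums, and hence all the modular sums.

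**Reduction modulo $p$ preserves ranks.** A non-zero element of $\mathcal R$ divides its integer norm. Its image under $\psi_i$ is therefore non-zero once $p$ exceeds the absolute value of that norm.

View the elements of $\mathbb S$ as vectors in $\mathcal R^r$. Apply this observation to their finitely many non-zero minors, and to the non-zero coordinates of their differences. For large $n$, each $\psi_i$ is injective on $\mathbb S$. Moreover, for every $U\subseteq\mathbb S$, the rank of $\psi_i(U)$ over $\mathbb F_p$ equals the rank of $U$ over $\mathbb Q(\zeta_q)$.

**Decoding a cell.** Let $S$ be the support within a cell, so $|S|\le k$. Its tags are distinct except with probability $O(k^2/p)$. When they are distinct, the tag sums reveal the pairs $(\operatorname{tag}(j),s_j)$ for $j\in S$.

The label sums then determine the labels, provided that the following known linear map is injective for each $i\in[e]$:
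$$\boldsymbol\xi\in\mathbb F_p^S\ \longmapsto\ \Big(\sum_{j\in S}G_{t,\operatorname{tag}(j)}\,\xi_j\,\psi_i(s_j)\Big)_{t\in[T]}.$$

Fix $\boldsymbol\xi\ne0$. Let $V$ be the span of $\{\psi_i(s_j):\xi_j\ne0\}$, and put $a=\dim V\ge1$. The $T$ outputs are independent and uniform on $V$. They all vanish with probability $p^{-aT}$.

By preservation of ranks, the values $v\in\mathbb S$ with $\psi_i(v)\in V$ span a $\mathbb Q(\zeta_q)$-subspace $W$ with $\dim_{\mathbb Q}W=ea$. The hypothesis $D(\mathbf s)\ge D$ gives $K_W\le Kea/D$. By (E1), at most $(ea/D+o(1))\lambda$ non-zero components of the cell have these values.

The expected number of kernel vectors with span $V$ is therefore at most
$$p^{(ea/D+o(1))\lambda-aT}=p^{-\Omega(\lambda)}.$$
There are at most $2^{|\mathbb S|}$ possible spans $V$. Thus a cell fails with probability at most $p^{-1/2}$ for large $n$.

**Repairing a bin.** Given the arrangement, the cells fail independently on their correct inputs. At least $\log^{3/4}n$ cells of a given bin fail with probability at most
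$$2^up^{-\frac12\log^{3/4}n}=2^{-\Omega(\log^{5/4}n)}.$$
With overwhelming probability, this happens in no bin.

The preliminary estimate $\tilde{\mathbf s}$ of each bin then differs from the truth in at most $k'$ positions. Subtracting its syndromes from the correction sums and decoding gives $\psi_1(s_j)-\psi_1(\tilde s_j)$ for every $j$. This determines $s_j$. Induction over the layers proves correctness.

**Running time.** Decoding one bin takes time $K^{o(1)}$. For the remaining steps, recall that a Kronecker product of $N$ matrices of size $2\times2$ can be applied in $O(N2^N)$ operations, one factor at a time. The map $Z_t\mapsto\widehat Z_t$ has this form.

For the subtraction, identify $x$ with its indicator vector. Then
$$f_{\alpha,i,i'}(x)=\frac{x_ix_{i'}}2\prod_{\substack{l\in\alpha\\ l<i',\ l\ne i}}(1-x_l)\ \Big(1+\prod_{\substack{l\in\alpha\\ l>i'}}(1-2x_l)\Big).$$
For fixed $i,i'$, the right side, as a matrix indexed by $(x,\alpha)$, is a sum of two such Kronecker products.

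The contribution of a layer to $Z_t$ is a combination of the $f_{\alpha,i,i'}$. Its coefficients take polylogarithmic time per decoded component to compute. It can then be evaluated at every $x$ in $O(N^32^N)$ operations. Summing over layers, parts and $t$ gives $O(gPN^42^N)=K\operatorname{polylog}n$. ∎

## G Proof of Theorem 2

Fix the matrix and the randomness of the decoder. Let $W$ attain the minimum in $D(\mathbf s_0)$, and put $d=\dim_{\mathbb Q}W$. This subspace is spanned by elements of $\mathbb S$, so it belongs to a fixed finite family.

Condition on the positions and values of all components outside $W$. The remaining vector $\mathbf s_W$ is uniform on a set of size at least
$$\binom{n-K+K_W}{K_W}\ge2^{(1-o(1))K_W\log(n/K)}.$$

Each amplitude of $\mathbf s_W$ lies in $W\cap\mathcal Z$, a free abelian group of rank $d$. In a fixed basis, each of its coordinates is a sum of boundedly many sums sampled without replacement from bounded integers. By Hoeffding's inequality, all $md$ coordinates lie within $\sqrt K\log n$ of their conditional means with overwhelming probability.

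On this event, $\mathbf{As}$ lies in a fixed set of size at most
$$(2\sqrt K\log n+1)^{md}\le2^{(1-\epsilon+o(1))K_W\log(n/K)},$$
where we used $Kd/D(\mathbf s_0)=K_W$. For each value of $\mathbf{As}$, the decoder is correct on at most $2L_p$ signals. Comparing the two counts shows that its success probability is $o(1)$. ∎

## H Proofs of Corollary 1 and Proposition 1

**Corollary 1(a).** Every signal has $D(\mathbf s)\ge\varphi(q)$, with equality for zero-one signals. Apply Theorems 1 and 2.

**Corollary 1(b).** The degree of $\zeta_{L_p}$ over $\mathbb Q(\zeta_q)$ is $r=\varphi(L)/\varphi(q)$. Any $r$ consecutive powers of $\zeta_{L_p}$ are therefore independent over this field. A subspace $W$ contains at most $\dim_{\mathbb Q}W/\varphi(q)$ of them.

Averaging over the starting exponent shows that a uniform phase lies in $W$ with probability at most $\dim_{\mathbb Q}W/\varphi(L)$. Integer magnitudes do not affect membership in $W$. Applying Hoeffding's inequality to the finitely many subspaces spanned by elements of $\mathbb S$ gives $D(\mathbf s)=\varphi(L)-o(1)$ with overwhelming probability.

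If $q\le2$, then $L_p\ge3$. Each line through the origin contains at most half of the phases, and every conjugate of a uniform phase has mean zero. Thus, with overwhelming probability, $\mathbf s$ is balanced and satisfies the condition on lines.

Theorem 1 now applies with $D$ arbitrarily close to $\varphi(L)$. Theorem 2 applies after conditioning on the multiset of values. ∎

**Proposition 1.** Fix $\mathbf A$. Given the support and magnitudes, $(\mathbf{As})_i$ is a sum of $K$ independent bounded variables of mean zero. Hence $\mathbb E|(\mathbf{As})_i|^4=O(K^2)$. The capacity bound for the Gaussian channel gives
$$I(\mathbf s;\mathbf y)\le\frac m2\log\big(1+O(K^{2-2\gamma})\big)=(1+o(1))\,m(1-\gamma)\log K.$$
By Fano's inequality, recovering the support requires $I(\mathbf s;\mathbf y)\ge(1-o(1))K\log(n/K)$. Together, these give $m\ge(1-o(1))m^*(2-2\gamma)$. ∎
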